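# Fractional Failure-Independent Path Protection Is Within a Constant Factor of Complete Rerouting for Single Link Failures in Undirected Networks

Claude

*Autonomous unpublished manuscript*

Failure independent path protection (FIPP) gives each primary path one link disjoint backup path and lets backup paths share capacity. In experiments, its LP relaxation needs little more capacity than complete rerouting, which is a lower bound for every rerouting method. We prove a worst-case counterpart of this observation. Consider any undirected network with linear link costs, arbitrary demands and single link failures. If demands may be split over several path pairs, then FIPP costs at most an absolute constant times as much as complete rerouting. For positive costs, such a solution can be computed in polynomial time. The constant we obtain is very large. Splitting is essential: with unsplit demands of unequal volumes, the ratio can grow logarithmically.

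**Keywords:** shared backup path protection; complete rerouting; column generation; approximation algorithms

## 1. INTRODUCTION

A backbone network must hold spare capacity so that it can survive a cable cut. How much it needs depends on how freely traffic can be moved after the cut. Under Complete Rerouting (CR) [12], every connection may be routed afresh once the failed link is known. No rerouting method needs less capacity, but CR is impractical to operate.

Failure Independent Path Protection (FIPP), also called shared backup path protection [5], is far simpler. A connection has a primary path and a link disjoint backup path. It switches when the primary path breaks, wherever the break is, and all other connections stay in place. Connections that never fail together can share backup capacity.

The basic question is what this simplicity costs. Stidsen et al. [13] studied *fractional* FIPP, where a demand may be divided among several pairs of paths. On each of their eight networks, the excess over CR was at most 8% of the capacity of the unprotected network. Such experiments cannot tell whether the penalty stays bounded as networks grow.

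We show that it does. Our model is an undirected graph $G=(V,E)$ with a cost $c_e\ge 0$ per unit of capacity on link $e$. Each demand $k\in K$ has an origin $o_k$, a destination $d_k\ne o_k$ and a rational volume $\rho_k>0$. We assume that $o_k$ and $d_k$ are joined by two link disjoint paths. One link fails at a time. Writing $\mathrm{FIPP}(c)$ and $\mathrm{CR}(c)$ for the optimal costs of fractional FIPP and of CR, we prove that

$$\mathrm{CR}(c)\le \mathrm{FIPP}(c)\le C\cdot \mathrm{CR}(c)$$

for an absolute constant $C$. Equivalently, any capacities that support CR also support fractional FIPP for a fixed fraction of every demand. The proof gives $C=10^9$, and we have not tried to reduce this value. The result thus settles the order of growth of the penalty, but does not explain why it is only a few percent in practice.

Section 2 reviews earlier work and the main obstacles. Section 3 gives the LP model and a restricted pricing problem that is solvable in polynomial time. Sections 4 and 5 bound the resulting prices. Section 6 derives the theorems, Section 7 lists open questions, and Section 8 concludes.

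## 2. PATH PROTECTION AND COMPLETE REROUTING

### 2.1. *Comparing Protection Methods*

Protection methods have mostly been compared by computation. Besides [13], Orlowski and Wessäly [10] found on real instances that the optimal network cost depends little on the restoration method.

The theory of FIPP consists largely of hardness results. The pricing problem of its LP is strongly $\mathcal{NP}$-hard [13]. Most variants of the design problem are hard in directed graphs [15], and it is already hard to find a shortest path that has a disjoint backup path [14]. A survey is given in [9].

The closest positive result is due to Chekuri et al. [2], who give constant factor approximations for *local* restoration. There, traffic is rerouted between the ends of the failed link, so the backup route depends on the failure. We know of no earlier bound on $\mathrm{FIPP}(c)/\mathrm{CR}(c)$ for general undirected networks that is independent of the size of the instance.

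### 2.2. *Obstacles and Approach*

Sharing is indispensable. On a ring of $n$ unit cost links with unit demands between neighbors, CR costs at most $2n$, while dedicated protection costs $n^2$.

Shortest paths may also be unusable. Take a cheap path $o,u,v,d$ and add expensive links $ov$ and $ud$. The cheap path has no disjoint backup path, so one expensive link must go on the primary path, where nothing is shared. Moving the primary path in turn changes which connections fail together.

We work in the dual LP. Suppose that many demands have prices far above their shortest path lengths. We show that most of them can be gathered, at each of their two ends, into connected subgraphs whose members have link disjoint paths. After these subgraphs are merged, many demands have cheap backup routes, which is a contradiction. The idea of letting disjoint primary paths share one protection structure is familiar from path-protecting $p$-cycles [8]. The work here is to show that enough such structures always exist.

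## 3. LP MODEL AND COLUMN GENERATION APPROACH

A capacity vector $\theta$ is *CR-feasible* if, for every link $f$, all demands can be routed simultaneously and fractionally in $G-f$ within $\theta$. The least cost of such a vector is $\mathrm{CR}(c)$.

Let $\mathcal P_k$ be the set of pairs $\pi=(p^{\rm pri},p^{\rm bac})$ of link disjoint $o_k$–$d_k$ paths. The undirected version of the model in [13] is as follows.

**FIPP**

minimize:

$$\sum_{e\in E}c_e\theta_e \tag{1}$$

subject to:

$$\sum_{\pi\in\mathcal P_k}\lambda^k_\pi\ge\rho_k\qquad\forall\,k\in K \tag{2}$$

$$\sum_{k}\ \sum_{\pi:\,e\in p^{\rm pri}}\lambda^k_\pi+\sum_{k}\ \sum_{\pi:\,f\in p^{\rm pri},\,e\in p^{\rm bac}}\lambda^k_\pi\le\theta_e\qquad\forall\,e,f\in E,\ e\ne f \tag{3}$$

$$\lambda,\theta\ge0$$

Let $\alpha_k\ge0$ and $\beta^f_e\ge0$ be the dual variables of (2) and (3), and put $\beta^e_e=0$. For link sets $F,F'$ write $\beta(F,F')=\sum_{f\in F}\sum_{e\in F'}\beta^f_e$. The *price* of a path pair is $\beta(E,p^{\rm pri})+\beta(p^{\rm pri},p^{\rm bac})$. The dual maximizes $\sum_k\rho_k\alpha_k$, where $\alpha_k$ may not exceed the price of any pair in $\mathcal P_k$, and

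$$\sum_f\beta^f_e\le c_e\qquad\forall\,e\in E. \tag{4}$$

### 3.1. *Lengths and Ears*

Until Section 6, all costs are positive and the volumes are scaled to be integers. Replace each link by two links in series, each of half the cost. This changes neither optimum, and every link becomes the only cheapest path between its ends.

A small perturbation of $c$ now gives *lengths* $\ell$ with $c\le\ell\le1.1c$ such that every link is still the shortest path between its ends and distinct link sets have distinct lengths. Shortest paths are then unique in every subgraph. All distances below refer to $\ell$.

Let $P_k$ be the shortest $o_k$–$d_k$ path, with its nodes ordered from $o_k$. With $\Gamma=\mathrm{CR}(\ell)$ we have

$$\sum_k\rho_k\ell(P_k)\le\Gamma\le1.1\,\mathrm{CR}(c). \tag{5}$$

For nodes $u<v$ of $P_k$, the *ear* from $u$ to $v$ is the shortest $u$–$v$ path in $G-E(P_k)$, if there is one. It *spans* the links of $P_k[u,v]$.

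Let $D_k(a)$ be the least total length of a set of ears spanning all links of $P_k[o_k,a]$. It is nondecreasing in $a$, and it is finite because no link of $P_k$ is a bridge. We have $D_k(o_k)=0$ and

$$D_k(a)=\min_{u<a\le v}\ \big(D_k(u)+\ell(\text{ear from }u\text{ to }v)\big).$$

Let $X_k(o_k)$ be empty, and let $X_k(a)$ be the sequence $X_k(u)$ followed by a fixed minimizing ear. Thus, if an ear of $X_k(a)$ starts at $u$, the ears before it form $X_k(u)$. Define $D'_k$ and $X'_k$ in the same way, starting from $d_k$.

A subgraph $U$ *secures* a link $h$ of $P_k$ if $h$ lies on a cycle of $U\cup P_k$. This happens exactly when $U-h$ connects two nodes of $P_k$ on opposite sides of $h$. In that case some component of $U-E(P_k)$ has nodes on both sides of $h$. For each component with at least two nodes on $P_k$, take the ear between the first and the last of them. It is no longer than the component. This proves:

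**Lemma 1.** *The links of $P_k$ secured by $U$ are all spanned by a set of ears of total length at most $\ell(U)$. In particular, if $U$ secures $P_k[x,v]$, then $D_k(v)\le D_k(x)+\ell(U)$.*

### 3.2. *Subproblem: A Restricted Pricing Problem*

Fix $\beta\ge0$ satisfying (4). For nodes $a,b$ of $P_k$ let
$$H_k(a,b)=P_k\cup X_k(a)\cup X'_k(b).$$
Define

$$\Phi_k=\min\ \Big(\ell(P_k)+D_k(a)+D'_k(b)+\beta\big(H_k(a,b),Q\big)\Big), \tag{6}$$

where the minimum is over all $a,b$ and all $a$–$b$ paths $Q$ in $G-E(P_k)$. For fixed $a$ and $b$ this is a shortest path problem.

We turn a minimizer into a path pair. Write $H=H_k(a,b)$. No link of $P_k$ is a bridge of $H\cup Q$, so this graph contains two link disjoint $o_k$–$d_k$ paths. If one of them has no node on $Q$, make it the primary path and the other the backup path.

Otherwise, take the initial segment of each path up to its first node on $Q$, and its final segment from its last node on $Q$. These four segments are link disjoint and lie in $H-E(Q)$. Let $u$ be the last node of $P_k$ on an initial segment, and let $v\ge u$ be the first node from $u$ onward that is on a final segment. Then $P_k[u,v]$ shares no link with the four segments or with $Q$. A primary path is found within $P_k[u,v]$ and the two segments that it joins. A backup path is found within $Q$ and the other two segments.

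In both cases $p^{\rm pri}\subseteq H$ and $p^{\rm bac}\subseteq H\cup Q$. By (4) and disjointness, the price is at most $\ell(H)+\beta(H,Q)$. Hence:

**Lemma 2.** *The value $\Phi_k$, and a pair in $\mathcal P_k$ of price at most $\Phi_k$, can be computed in polynomial time.*

### 3.3. *Clusters*

Our goal is to show that $\sum_k\rho_k\Phi_k=O(\Gamma)$. Put
$$\mu_k=\Phi_k/120,\qquad \varepsilon=1/500.$$
Call demand $k$ *critical* if $\ell(P_k)\le\varepsilon\mu_k$. Taking $a=b=d_k$ in (6) shows that $D_k(d_k)\ge\mu_k$ for a critical demand. Likewise $D'_k(o_k)\ge\mu_k$.

An *origin cluster* consists of a connected subgraph $T$ and a nonempty set $M$ of critical demands with the following properties, where $\mu(M)=\sum_{k\in M}\mu_k$.

- **(C1)** The paths $P_k$, $k\in M$, lie in $T$ and are pairwise link disjoint.
- **(C2)** For each $k\in M$, the links of $T$ outside $P_k$ form a connected subgraph. This subgraph contains a node $a$ of $P_k$ with $D_k(a)\le2\mu_k$.
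- **(C3)** $\mu(M)\ge\ell(T)$ and $\mu(M)\ge4\max_{k\in M}\mu_k$.

A *destination cluster* is defined with $D'_k$ in place of $D_k$.

## 4. EXISTENCE OF CLUSTERS

Throughout this section, $N$ is a set of critical demands such that no origin cluster has $M\subseteq N$. We prove that $\sum_{k\in N}\rho_k\mu_k=O(\Gamma)$.

We first spread $\mu_k$ as weights over the links of $P_k$. We then assign these weights to a fractional family of cycles of total length $O(\Gamma)$. Finally, we show that a cycle receiving too much weight yields a cluster.

### 4.1. *Weights*

Fix $k\in N$, and let $a^*$ be the first node with $D_k(a^*)\ge\mu_k$. Spanning $P_k[o_k,a^*]$ by ears is an interval covering problem, whose LP is integral. By duality, the links of $P_k[o_k,a^*]$ have nonnegative weights of total $D_k(a^*)$ such that no ear spans more weight than its length. Scale these weights down to total $\mu_k$, and give the other links weight zero. By Lemma 1, a subgraph $U$ secures weight at most $\ell(U)$.

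Call a link $g$ of $P_k$ *exposed* if there are a demand $j\in N$ and a cycle $Y$ such that:

- $\mu_j\le\mu_k$, and $P_j$ is link disjoint from $P_k$;
- $\ell(Y)\le\mu_j/64$;
- $Y$ contains nodes of $P_k$ on both sides of $g$, and a node $x$ of $P_j$ with $D_j(x)<\mu_j$.

We show that the exposed links have weight less than $\mu_k/2$. For each exposed $g$ fix such a $j=j(g)$ and $Y=Y(g)$. The subgraph $S(g)=Y\cup P_j$ is connected and has length at most $\mu_j/32$.

Scan the exposed links in order of nonincreasing $\mu_{j(g)}$. Select $g$ if $S(g)$ is node disjoint from the subgraphs of the links already selected. Each exposed link $g'$ can then be charged to a selected link $g$, possibly itself, such that $S(g)$ meets $S(g')$ and $\mu_{j(g')}\le\mu_{j(g)}$.

The connected subgraph $S(g)\cup S(g')$ secures every link $h$ from $g$ to $g'$ inclusive. Indeed, if $h$ belongs to this subgraph, then it lies on $Y(g)$ or $Y(g')$. If not, the subgraph connects the two sides of $h$. These links therefore have total weight at most $\mu_{j(g)}/16$. Counting both directions from $g$, the weight charged to $g$ is at most $\mu_{j(g)}/8$.

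Suppose that the exposed weight is at least $\mu_k/2$. The demands $j(g)$ of the selected links are distinct, and they form a set $M$ with $\mu(M)\ge4\mu_k$. For each selected link, choose a shortest subpath of $Y$ from $P_j$ to $P_k$. Only its first node $v$ lies on $P_j$. Since $Y$ contains both $x$ and $v$, Lemma 1 and monotonicity give $D_j(v)\le2\mu_j$.

Let $T$ be the union of $P_k$, these subpaths and the paths $P_j$, $j\in M$. The selected subgraphs are node disjoint, so (C1) and (C2) hold. Also $\ell(T)\le\varepsilon\mu_k+\mu(M)/32\le\mu(M)$, so (C3) holds. This contradicts the assumption on $N$.

Setting the weights of exposed links to zero, we obtain:

**Lemma 3.** *Each $k\in N$ has weights $w_k\ge0$ on the links of $P_k$, of total between $\mu_k/2$ and $\mu_k$, such that:*

- **(W1)** *every subgraph $U$ secures weight at most $\ell(U)$;*
- **(W2)** *if a node $x$ precedes a link of positive weight, then $D_k(x)<\mu_k$;*
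- **(W3)** *no link of positive weight is exposed.*

### 4.2. *Tracks*

A path is *straight* if each of its subpaths is at most twice as long as the distance between the ends of that subpath. A *triangle* is a cycle divided into at most three straight paths, called its *sides*. A *track* is a side $A$ of a specified triangle $Y_A$. We now cover the load
$$x_e=\sum_{k\in N:\,e\in P_k}\rho_k$$
by tracks.

First we show, by induction on $\ell(F)$, that every link set $F$ with all degrees even is a symmetric difference of triangles of total length at most $3\ell(F)$. Take a cycle $Z\subseteq F$.

Suppose that every arc of $Z$ of length at most $\ell(Z)/2$ is straight. Each single link is such an arc. Hence a maximal such arc, the next link and the remainder divide $Z$ into straight sides. Apply induction to $F\setminus Z$.

Otherwise, let $A$ be a shortest arc of $Z$ that is more than twice as long as the shortest path $\sigma$ between its ends. It has at least two links and its proper subpaths are straight, so it consists of two straight paths. No inner node of $A$ lies on $\sigma$, since splitting $A$ at that node would give $\ell(A)\le2\ell(\sigma)$. Thus $A\cup\sigma$ is a triangle of length less than $\frac32\ell(A)$. Its symmetric difference with $F$ has length less than $\ell(F)-\frac12\ell(A)$, and induction applies.

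In particular, the links of any cycle $Z$ are covered by triangles of total length at most $3\ell(Z)$.

Now let $\theta$ be CR-feasible with $\sum_e\ell_e\theta_e=\Gamma$, and fix a link $g$. For each $k\in N$ with $g\in P_k$, combine the two parts of $P_k-g$ with the routing of $k$ in $G-g$. This gives a flow of value $x_g$ between the ends of $g$ in $G-g$. Closing its paths with $g$ yields a nonnegative combination $\varphi^g$ of cycles with $\varphi^g_g=x_g$ and $\varphi^g\le\theta+x$.

Seymour's theorem [11] states that a vector $\varphi\ge0$ is a nonnegative combination of cycles if and only if $\varphi_e\le\varphi(F\setminus\{e\})$ for every cut $F$ and every $e\in F$. These inequalities are preserved by coordinatewise maxima. Hence $\varphi=\max_g\varphi^g$ is a nonnegative combination of cycles. It satisfies $\varphi\ge x$ and, by (5), $\sum_e\ell_e\varphi_e\le2\Gamma$.

Decompose $2\varphi$ into cycles, cover these by triangles, and take all their sides. This gives:

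**Lemma 4.** *There are numbers $z^0_A\ge0$ on the tracks such that $\sum_{A\ni e}z^0_A\ge2x_e$ for every link $e$, and $\sum_Az^0_A\ell(Y_A)\le36\Gamma$.*

### 4.3. *Assigning Demands to Tracks*

A *claim* is a pair $(k,A)$, where $k\in N$ and the track $A$ shares a link with $P_k$. Its *interval* $I$ is the smallest subpath of $P_k$ containing all common nodes of $P_k$ and $A$. Its *hull* $J$ is the smallest subpath of $A$ containing them. Since $P_k$ is shortest and $A$ is straight,

$$\ell(I)\le\ell(J)\le2\ell(I). \tag{7}$$

The common nodes cut $J$ into pieces. A piece that is not a link of $P_k$ is a *bypass* of the claim. A bypass and the subpath of $P_k$ between its ends form a triangle with two sides, so a bypass is itself a track. The triangles of all bypasses of a claim have total length at most $2\ell(J)\le4\ell(I)$.

A *cover* of $k$ is an inclusionwise minimal set of claims of $k$ whose intervals contain all links of $P_k$. By minimality, each link is in at most two of these intervals. Covers exist by Lemma 4.

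An *assignment* distributes each volume $\rho_k$ over the covers of $k$. The *volume of a claim* is the total volume of the covers containing it. For a track $A$ and a link $e\in A$, define:

- $z_A$ as $z^0_A$ plus the volume of all claims that have $A$ as a bypass;
- $\mathrm{load}(A,e)$ as the volume of all claims on $A$ whose hull contains $e$.

The bypass triangles of one cover of $k$ have total length at most $8\ell(P_k)$. By (5), every assignment therefore satisfies $\sum_Az_A\ell(Y_A)\le44\Gamma$.

Given an assignment, call a claim $(k,A)$ *admissible* if some link $g\in A\cap P_k$ has $\mathrm{load}(A,g)\le z_A$. We call such a link a *witness*.

Every demand has a cover by admissible claims. To see this, fix $g\in P_k$. Let $b_g$ be the volume of all claims that have $g$ in their hull but not on their demand's path. Each of them has exactly one bypass containing $g$. The other claims with $g$ in their hull also have $g$ in their interval, so their volume is at most $2x_g$. Hence

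$$\sum_{A\ni g}\mathrm{load}(A,g)\le2x_g+b_g\le\sum_{A\ni g}z_A.$$

Some track through $g$ thus gives an admissible claim of $k$ whose interval contains $g$.

Map each assignment to the set of assignments that use only claims admissible for it. The assignments form a polytope, and the images are nonempty and convex. The map has a closed graph, because there are finitely many claims and admissibility is a closed condition. These are the hypotheses of Kakutani's fixed point theorem [7]. So there is an assignment in which every claim of positive volume is admissible.

In this assignment, consider the claims of positive volume on $A$ whose hull contains a link $e$, and fix a witness for each. Among the witnesses at or to the left of $e$, the rightmost one lies in the hulls of all the corresponding claims. These claims therefore have volume at most $z_A$. The same holds on the right. We have shown:

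**Lemma 5.** *There is an assignment with $\sum_Az_A\ell(Y_A)\le44\Gamma$ and $\mathrm{load}(A,e)\le2z_A$ for all tracks $A$ and links $e\in A$.*

### 4.4. *Claims That Meet a Common Path*

The *weight* of a claim of $k$ with interval $I$ is $w_k(I)$. The claim is *regular* if its weight is positive and every subpath $R$ of $P_k$ that starts at an end of $I$ and leads away from $I$ satisfies

$$w_k(R)\le12\ell(R)\quad\Longrightarrow\quad\ell(R)\le w_k(I)/24. \tag{8}$$

If (8) fails for some $R$, then $w_k(I\cup R)\le36\ell(I\cup R)$. The union of all subpaths whose weight is at most 36 times their length is covered by a subfamily containing each link at most twice. This union thus has weight at most $72\ell(P_k)\le\mu_k/4$. Since the total weight is at least $\mu_k/2$, we get:

**Lemma 6.** *The regular claims in any cover of $k$ have total weight at least $\mu_k/4$.*

Next we bound the weight of claims whose paths all meet one straight path. Consider regular claims on a track $A$ with link disjoint hulls $J_1,\dots,J_m$, in this order, all within a subpath of length $s$. Denote their paths, intervals and weights by $P_i$, $I_i$ and $\omega_i$. Suppose that a straight path $\sigma$ has a node on every $P_i$ and no link in any $J_i$.

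Fix $1<i<m$. Let $t_i$ be the length of the subpath of $A$ from the start of $J_{i-1}$ to the end of $J_{i+1}$. Let $U_0$ be the union of this subpath with $I_{i-1}$ and $I_{i+1}$. It is connected, and $\ell(U_0)\le2t_i$ by (7).

Let $R^-$ be a shortest subpath of $P_{i-1}$ from $I_{i-1}$ to $\sigma$. It is either a single node or leads away from an end of $I_{i-1}$. Define $R^+$ likewise on $P_{i+1}$. If the two meet, follow $R^-$ to its first node on $R^+$ and return along $R^+$. Otherwise, join their ends along $\sigma$.

Of the resulting path, keep the part $\Lambda$ that runs from its last node in $I_{i-1}$ to the first node in $I_{i+1}$ from there on. Then $\Lambda$ consists of an initial piece of $R^-$, a piece of $\sigma$ and a reversed initial piece of $R^+$, any of which may be empty. Let $R$ be the longer of the two outer pieces, and let $r=\ell(R)$.

The ends of the middle piece are at distance at most $2r+2t_i$, so this piece has length at most $4r+4t_i$. Hence $U=U_0\cup\Lambda$ satisfies

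$$\ell(U)\le6t_i+6r.$$

We apply (W1) to $U$ twice. First, none of $P_{i-1}$, $P_{i+1}$ and $\sigma$ has a link in $J_i$. So $I_{i-1}\cup\Lambda\cup I_{i+1}$ connects the two sides of $J_i$ without using its links, and no link of $J_i$ is a bridge of $U$. Both ends of $I_i$ lie on $J_i$, so $U$ secures $I_i$. Therefore $\omega_i\le6t_i+6r$.

Second, both ends of $\Lambda$ lie in $U_0$, and no link of $R$ does. So every link of $R$ is on a cycle of $U$, and $R$ has weight at most $6t_i+6r$ for its own demand. If $r>t_i$, this is at most $12r$, and (8) gives $r\le(\omega_{i-1}+\omega_{i+1})/24$.

Whether or not $r>t_i$, it follows that

$$\omega_i\le12t_i+\tfrac14(\omega_{i-1}+\omega_{i+1}).$$

Since $\sum_it_i\le3s$, summing gives $\sum_i\omega_i\le\omega_1+\omega_m+36s+\frac12\sum_i\omega_i$. We conclude:

**Lemma 7.** *Let regular claims on one track have link disjoint hulls within a subpath of length $s$, and let each have weight at most $\omega$. Suppose that a straight path meets all their paths and has no link in their hulls. Then their total weight is at most $72s+4\omega$.*

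### 4.5. *The Weight on One Track*

Consider any regular claims with link disjoint hulls on a track $A$. Put $Y=Y_A$ and $L=\ell(Y)$. We show that their total weight is at most $1800L$.

The cycle $Y$ secures each of their intervals, so a claim of $k$ has weight at most $\min(L,\mu_k)$. By (W2), the first node $x$ of its interval has $D_k(x)<\mu_k$. We divide the claims into three groups.

**Group 1: claims with $\mu_k\ge64L$.** Let $j$ have the smallest $\mu_j$ in this group. The path of every other claim in the group shares a link with $P_j$. Otherwise $j$ and $Y$ would expose its whole interval, contrary to (W3). Apply Lemma 7 to these other claims with $\sigma=P_j$. Including the claim of $j$, the group has weight at most $77L$.

**Group 2: remaining claims whose path meets another side of $Y$.** Apply Lemma 7 once for each other side, with that side as $\sigma$. The group has weight at most $152L$.

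**Group 3: all other claims.** Scan them in order of nonincreasing $\mu_k$. Select a claim if its path is node disjoint from the paths already selected. Otherwise, charge it to a selected demand whose path it meets. Let $M$ be the set of selected demands.

The paths charged to $k$ meet $P_k$ and have length at most $\varepsilon\mu_k$. Their nodes are thus within distance $3\varepsilon\mu_k$ of each other. Since $A$ is straight, their hulls lie in a subpath of length at most $6\varepsilon\mu_k$. By Lemma 7 with $\sigma=P_k$, their weight is at most $432\varepsilon\mu_k+4\mu_k\le5\mu_k$. The group therefore has weight at most $6\mu(M)$.

To bound $\mu(M)$, form $T$ from $Y$ by deleting the links of the selected hulls and adding the selected paths. Then $T$ is connected and satisfies (C1).

For (C2), take $k\in M$ with hull $J$. The path $P_k$ meets $Y$ only within $J$. The rest of $Y$ is a path between the ends of $J$, and each other selected hull on it is replaced by a path containing both ends of that hull. So the links of $T$ outside $P_k$ form a connected subgraph containing both ends of $J$.

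Let $u$ be the end of $J$ that comes first on $P_k$. The first node $x$ of the interval splits $J$ into two link disjoint paths, both ending at or after $u$ on $P_k$. Each link of $P_k[x,u]$ is avoided by one of them, so $J$ secures $P_k[x,u]$. By Lemma 1 and (7),
$$D_k(u)\le\mu_k+2\varepsilon\mu_k\le2\mu_k.$$
Thus (C2) holds.

Finally, $\ell(T)\le L+\varepsilon\mu(M)$, and every $k\in M$ has $\mu_k<64L$. If $\mu(M)\ge256L$, then (C3) would also hold and we would have a cluster. So Group 3 has weight at most $1536L$.

The three groups together have weight at most $1765L\le1800L$, as stated.

Now take the assignment of Lemma 5. If $z_A=0$, no claim on $A$ has positive volume. Otherwise, the volumes of the claims on $A$, divided by $2z_A$, form a fractional packing of their hulls. Interval packing LPs are integral, so the regular claims on $A$, counted with their volumes, have weight at most $3600z_A\ell(Y_A)$. Lemma 6 then gives

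$$\frac14\sum_{k\in N}\rho_k\mu_k\le3600\cdot44\,\Gamma.$$

The argument for destination clusters is symmetric. Thus we have proved:

**Proposition 1.** *If a set $N$ of critical demands contains the members of no origin cluster, then $\sum_{k\in N}\rho_k\mu_k\le C_1\Gamma$, where $C_1=640{,}000$. The same holds for destination clusters.*

## 5. FROM CLUSTERS TO BACKUP PATHS

We now bound $W=\sum_{k\text{ critical}}\rho_k\mu_k$. Split each critical demand into $\rho_k$ unit *connections*, which inherit its path and other data.

Remove the members of origin clusters from the set of all connections for as long as possible. Then start again with all connections and do the same with destination clusters. Call a connection *open* if it has been placed in a cluster of each kind. By Proposition 1, the open connections have total $\mu$ at least $W-2C_1\Gamma$.

For an open connection $k$, let $a_k$ and $b_k$ be the nodes given by (C2) in its origin and destination cluster. Thus $D_k(a_k)\le2\mu_k$ and $D'_k(b_k)\le2\mu_k$.

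### 5.1. *Merging Clusters*

We partition the clusters into *bundles*, starting with one cluster per bundle. A bundle $B$ also denotes the union of its subgraphs $T$, which will always be connected. We maintain two properties.

- **(B1)** The two clusters of an open connection lie in different bundles. The open connections of a bundle have pairwise link disjoint paths.
- **(B2)** For each open connection $k$ of $B$, the links of $B$ outside $P_k$ form a connected subgraph, denoted $B-P_k$.

Suppose that the two bundles $B_1,B_2$ of an open connection $k$ have no common link outside $P_k$. Then merge them and declare $k$ *closed*.

To check the properties, let $j$ be another open connection of, say, $B_1$. Its path lies in $B_1$ and is link disjoint from $P_k$, so it has no link in $B_2$. This preserves (B1). Moreover, $B_2$ is connected and contains $P_k$, which lies in $B_1-P_j$. This preserves (B2).

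Repeat until no merge is possible. The closed connections are the edges of a forest whose vertices are the clusters. After rooting this forest, we can charge each closed connection to a different cluster containing it. By (C3), their total $\mu$ is at most $2W/4$.

The set $O$ of connections that remain open therefore satisfies

$$\mu(O)\ge W/2-2C_1\Gamma. \tag{9}$$

For each $k\in O$ with bundles $B_1,B_2$, the connected subgraphs $B_1-P_k$ and $B_2-P_k$ share a link.

### 5.2. *Making the Ears Disjoint*

The paths in a bundle are link disjoint, but the ears need not be. Since ears may become parts of primary paths, we trim them.

In each bundle $B$, process its open connections in any order. Connection $k$ *keeps* the ears of the sequence $X_k(a_k)$ up to, but excluding, the first one that shares a link with an ear kept in $B$ by an earlier connection. If there is such an ear, the origin side of $k$ is *cut short* in $B$, and $a_k^B$ is the start of that ear. Otherwise $a_k^B=a_k$. In both cases the kept ears form $X_k(a_k^B)$.

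Connection $k$ treats $X'_k(b_k)$ in the same way, which defines $b_k^B$. Let $H_k^B=H_k(a_k^B,b_k^B)$, and let $B^+$ be $B$ together with all ears kept in it.

A link lies on the path of at most one open connection of $B$, and on the kept ears of at most one. By (4),

$$\sum_{k\in O\text{ in }B}\beta(H_k^B,B^+)\le2\ell(B^+). \tag{10}$$

The clusters have total length at most $2W$ by (C3). Each open connection keeps ears of length at most $4\mu_k$ in each of its two bundles. Hence

$$\sum_B\ell(B^+)\le10W. \tag{11}$$

A side that is cut short can still reach the bundle. Suppose that the first discarded ear of $k$ shares a link $f$ with a kept ear of $j$. Then $f\notin P_k$. Both $P_k$ and the ear of $j$ are shortest paths in $G-E(P_j)$, so by uniqueness their common links are consecutive on that ear. From $f$, one direction along the ear of $j$ thus reaches $P_j\subseteq B-P_k$ without using a link of $P_k$.

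Consequently, the start of the discarded ear is joined to $B-P_k$ by a path that avoids $E(P_k)$ and uses only that ear and $B^+$.

### 5.3. *Bounding the Prices*

Let $k\in O$ have its origin cluster in $B_1$ and its destination cluster in $B_2$. The node $a_k^{B_1}$ either equals $a_k$ and lies in $B_1-P_k$, or is joined to $B_1-P_k$ as just described. The same holds for $b_k^{B_2}$ and $B_2-P_k$. We choose $a$, $b$ and $Q$ in (6) as follows.

1. If the destination side is cut short in $B_1$, take $a=a_k^{B_1}$ and $b=b_k^{B_1}$. Connect them through $B_1-P_k$.
2. Otherwise, if the origin side is cut short in $B_2$, take $a=a_k^{B_2}$ and $b=b_k^{B_2}$. Connect them through $B_2-P_k$.
3. Otherwise, take $a=a_k^{B_1}$ and $b=b_k^{B_2}$. Connect them through $(B_1-P_k)\cup(B_2-P_k)$. Here $b_k^{B_1}=b_k$ and $a_k^{B_2}=a_k$, so $H_k(a,b)$ is contained in both $H_k^{B_1}$ and $H_k^{B_2}$.

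In every case, $H_k(a,b)\subseteq H_k^B$ for each bundle $B$ that is used. Outside the corresponding subgraphs $B^+$, the path $Q$ uses only discarded ears of $k$, of total length at most $4\mu_k$. The first three terms of (6) sum to at most $5\mu_k$. Therefore

$$120\mu_k=\Phi_k\le9\mu_k+\beta(H_k^{B_1},B_1^+)+\beta(H_k^{B_2},B_2^+).$$

Summing over $O$ and using (10) and (11) gives $120\mu(O)\le29W$, so $\mu(O)\le W/4$. Together with (9), this yields $W\le8C_1\Gamma$.

By (5), the noncritical demands contribute at most $500\Gamma$ to $\sum_k\rho_k\mu_k$. Since $120\cdot1.1\cdot(8C_1+500)<7\cdot10^8$, we have:

**Proposition 2.** *For every $\beta\ge0$ satisfying (4),*
$$\sum_k\rho_k\Phi_k\le7\cdot10^8\,\mathrm{CR}(c).$$

## 6. RESULTS

### 6.1. *The Cost of Failure Independence*

Put $C=10^9$. For positive costs, take an optimal dual solution $(\alpha,\beta)$. Lemma 2 gives $\alpha_k\le\Phi_k$, so Proposition 2 gives $\mathrm{FIPP}(c)\le C\cdot\mathrm{CR}(c)$. Both optima are continuous in $c$, so the bound extends to all $c\ge0$. Also $\mathrm{CR}(c)\le\mathrm{FIPP}(c)$, because capacities that support FIPP are CR-feasible.

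The capacity vectors that support fractional FIPP form a polyhedron that is closed upward. Suppose that $\theta$ is CR-feasible and $C\theta$ lies outside this polyhedron. A separating hyperplane then gives costs $c\ge0$ with $\mathrm{FIPP}(c)>C\sum_ec_e\theta_e\ge C\cdot\mathrm{CR}(c)$, which is impossible. This establishes our main result.

**Theorem 1.** *For every undirected network, all demands and all linear costs $c\ge0$, under single link failures,*
$$\mathrm{CR}(c)\le\mathrm{FIPP}(c)\le10^9\cdot\mathrm{CR}(c).$$
*Moreover, if $\theta$ is CR-feasible, then $10^9\,\theta$ supports fractional FIPP.*

In [13], each link consists of two opposite arcs with separate capacities. If opposite arcs have equal costs, the cost bound holds in that model with constant $2C$. Giving both arcs the capacity of their link doubles the cost of a FIPP solution, while adding the two arc capacities of a CR solution preserves its cost.

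The bound also applies to every method that contains fractional FIPP as a special case. Examples are the fractional forms of full backup path protection and of FIPP with stub release.

### 6.2. *Column Generation Algorithm*

Suppose that column generation uses (6) as its subproblem and stops when $\alpha_k\le\Phi_k$ for all $k$. By Proposition 2, its final cost is at most $C\cdot\mathrm{CR}(c)$. The exact pricing problem never has to be solved.

For a polynomial running time we use the standard ellipsoid argument for approximate pricing [1, 4]. Let the costs be positive and rational. The perturbation in Section 3.1 can be chosen with polynomial encoding length. Compute $\mathrm{CR}(c)$ from its compact LP, and add the inequality $\sum_k\rho_k\alpha_k\ge C\cdot\mathrm{CR}(c)$ to the dual.

At any nonnegative point satisfying this inequality and (4), Proposition 2 gives a demand with $\alpha_k>\Phi_k$. Lemma 2 then supplies a violated path pair constraint. The ellipsoid method therefore proves the system infeasible using polynomially many path pairs. By duality, the model (1)–(3) restricted to these pairs has value at most $C\cdot\mathrm{CR}(c)$.

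**Theorem 2.** *For undirected networks with positive rational costs and single link failures, a fractional FIPP solution of cost at most $10^9\cdot\mathrm{CR}(c)$ can be computed in polynomial time. In particular, this problem has a constant factor approximation algorithm.*

### 6.3. *Nonbifurcated Routing*

Stidsen et al. [13] point out that the cost will rise when each demand must use a single path pair. We show that for unequal volumes the rise is unbounded. The example adapts the diamond graphs of Imase and Waxman [6]. Logarithmic gaps of this kind are known in related design problems (see, e.g., [3]), and we include this one only to show that Theorem 1 needs splitting.

Start with one ordinary link. In round $i=1,\dots,h$, replace every ordinary link $uv$ by two paths $u,p,v$ and $u,q,v$ of ordinary links. Add a *cross link* $pq$ and a demand from $p$ to $q$ of volume $2^{h-i}$. In the end there are $4^h$ ordinary links, each of cost 1. Cross links cost nothing. The graph is planar and has $n\le4^h$ nodes.

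An ordinary link created in round $i$ expands into a subgraph with $2^{h-i}$ link disjoint paths of ordinary links between its ends. Every path through this subgraph uses at least $2^{h-i}$ ordinary links, because cross links join nodes at the same level.

Route each demand on its cross link, and give every ordinary link capacity 1. When $pq$ fails, its demand can be rerouted through the expansions of $pu$ and $uq$. Hence $\mathrm{CR}(c)\le4^h$.

In a nonbifurcated solution, one of the two paths of this demand avoids $pq$. It traverses one expansion at $p$ and one at $q$, so it needs capacity $2^{h-i}$ on at least $2^{h-i+1}$ ordinary links. These links are distinct for the $4^{i-1}$ demands of round $i$.

Each $\theta_e$ is at least the sum of $2^{h-i-1}$ over those $i$ with $\theta_e\ge2^{h-i}$. The total cost is therefore at least

$$\sum_{i=1}^h2^{h-i-1}\cdot4^{i-1}\cdot2^{h-i+1}=h\,4^{h-1}.$$

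**Proposition 3.** *There are arbitrarily large planar networks, with $n$ nodes and unequal demand volumes, in which nonbifurcated FIPP costs at least $\frac18\log_2n$ times as much as CR. By Theorem 1, the integrality gap of (1)–(3) is $\Omega(\log n)$.*

## 7. FUTURE RESEARCH

The first question is the true value of $C$. Our estimates lose large factors at several steps, and the experiments in [13] suggest that much better bounds hold, at least on realistic topologies.

A second question is whether a constant bound holds for nonbifurcated routing when all volumes are equal. Proposition 3 does not exclude this, but our proof uses LP duality and produces fractional solutions.

Finally, we have treated only single link failures. Lemma 2 and the merging step both rely on link disjointness, so node failures and multiple failures would need further ideas.

## 8. CONCLUSION

In undirected networks with linear costs and single link failures, fractional FIPP is within an absolute constant factor of complete rerouting. For positive costs, a solution meeting this bound can be found in polynomial time through a restricted pricing problem. When demands may be split, knowing where the failure occurred and being free to move all traffic can therefore save at most a constant factor in capacity, however large the network is.
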